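# On Satisficing and Optimizing in Quantitative Games with Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discounted-sum game, *satisficing* asks for a strategy that meets a given threshold, and *optimization* asks for one that meets the best possible threshold. We study how far apart these problems are when the game has random moves and the threshold must be met with a given rational probability $p\in(0,1)$. For $p=1/2$, optimization maximizes the median. Throughout, the game is finite and the discount factor is an integer, so comparator automata solve satisficing with finite-memory strategies.

We prove that every such game has a computable optimal strategy, but that this strategy can be neither found nor bounded in running time. For each integer discount factor there is a single game, with costs in $\{0,1\}$ and no adversary, in which an optimal first move cannot be computed from $p$. In this game, a program for an optimal strategy cannot be computed from $p$ even with an oracle for the halting problem. Moreover, every computable time bound is exceeded, for a suitable $p$, by all programs for optimal strategies.

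## 1 Introduction

Bansal, Chatterjee and Vardi [2] proposed that discounted-sum games be analyzed by *satisficing*, that is, by searching for a strategy that meets a given threshold. For integer discount factors, they solved this problem with comparator automata, in time linear in the size of the graph. They contrasted this with optimization by value iteration, which is slower by a polynomial factor.

This comparison concerns two algorithms. It does not show that the two *problems* differ, and there is reason to expect that they do not: binary search over thresholds turns any satisficing algorithm into an approximation scheme for the optimum. In the games of [2], the optimum is a rational number with a bounded denominator, so the search can stop with an exact answer. We ask whether this reflects a general principle. *On a finite game graph where comparators solve satisficing for every rational threshold, how hard can it be to play optimally?*

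We answer this question for games with random moves, to which comparators apply without change. A strategy must now meet its threshold with probability at least a given rational *confidence* $p\in(0,1)$. The optimal threshold is the best achievable quantile of the discounted sum, also called its value-at-risk. All results assume an integer discount factor and deterministic strategies.

Satisficing remains easy (§3). A product with the comparator decides it and yields a finite-memory strategy. Hence the optimal threshold can be approximated to any precision.

Approximations do not directly give an optimal strategy, since they cannot tell a tie between two moves from a very small difference. An optimal strategy may face infinitely many such comparisons. Our first main result is that **every game nevertheless has a computable optimal strategy** (§4, Theorem 2). This holds with both an adversary and random moves. The proof shows that finitely many bits of advice settle all the comparisons at once.

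Our second main result is that **this cannot be made constructive or efficient** (§5, Theorem 3). We build one game, without an adversary, in which optimal play amounts to predicting the outputs of a program encoded in $p$. In this game:

- No algorithm finds an optimal first move from $p$.
- No algorithm with a halting oracle finds a program for an optimal strategy from $p$. An oracle one level higher suffices in every game (Corollary 2).
- For every computable time bound, there is a confidence at which no optimal strategy runs within that bound.

These statements also hold for any fixed confidence, such as $1/2$, if the game varies instead (Corollary 3).

Threshold probabilities in discounted Markov decision processes were studied by White [17] and by Wu and Lin [18], who established optimality equations. Algorithms for the corresponding quantile problems have aimed at approximation [5, 7, 12]. Bertrand et al. [4] recently computed the probability that a Markov chain hits a target sum exactly. Without discounting, quantiles are computable for non-negative costs [8, 16], and are Positivity-hard for integer costs [11]. For finite horizons, exact quantile evaluation is PP-hard [1]. These lower bounds concern the comparison with a given threshold, which is decidable in our setting. We know of no earlier result, positive or negative, on the computability of exactly quantile-optimal strategies for infinite-horizon discounted sums.

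In summary, once chance is present, the advantage of satisficing argued for in [2] becomes a separation between a decidable problem and an unsolvable one.

## 2 Preliminaries

### 2.1 Quantitative games with chance

A *game* is a structure $G=(V=V_0\uplus V_1\uplus V_R,\ s_{\mathsf{init}},\ E,\ \gamma)$. Here $(V,E)$ is a finite directed graph in which every state has a successor, and $\gamma:E\to\mathbb Z$ is the cost function. The maximizing player $P_0$ moves at $V_0$, and the adversary $P_1$ moves at $V_1$. Each state of $V_R$ carries a rational probability distribution on its successors. The games of [2] are those with $V_R=\emptyset$.

A *history* is a finite path from the starting state. A *strategy* of $P_i$ maps each history ending in $V_i$ to a successor of its last state. Strategies $\sigma$ of $P_0$ and $\tau$ of $P_1$ induce a measure $\Pr_s^{\sigma,\tau}$ on the infinite plays from $s$.

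The discount factor is an integer $d\ge2$. A play with cost sequence $A=a_0a_1\dots$ has cost $\mathit{wt}=\mathit{DS}(A,d)=\sum_i a_id^{-i}$. Let $\mu\geq1$ be an integer bound on $|\gamma|$. Then $|\mathit{wt}|\le 2\mu$.

### 2.2 Computability

A strategy is *computable* if a program computes it from the history. A sequence $(y_n)$ of real vectors is *computable* if a program approximates $y_n$ to within $2^{-i}$ on input $(n,i)$. If two computable reals differ, approximation eventually detects this and reveals their order.

Let $\varphi_e$ be the partial function computed by program $e$, with outputs read modulo 2. We use two classical facts [14].

- *Recursion theorem.* For every partial computable $\psi$ with values in $\{0,1\}$, there is an $e$ such that $\varphi_e=\psi(e,\cdot)$.
- *Limit lemma.* A total function computable with a halting oracle has the form $\lim_i g(\cdot,i)$, where $g$ is total and computable and each sequence $g(x,\cdot)$ is eventually constant.

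## 3 Satisficing with Confidence

This section defines the two problems (§3.1) and solves satisficing (§3.2). The arguments adapt known ones, and we include them because §4 depends on their details.

### 3.1 The two problems

Let $p\in(0,1)$ be rational. A strategy $\sigma$ *ensures* $v\in\mathbb R$ with confidence $p$ if $\Pr^{\sigma,\tau}_{s_{\mathsf{init}}}[\mathit{wt}\ge v]\ge p$ for every $\tau$.

**Definition 1 (Satisficing problem).** Given $G$, $p$ and $v\in\mathbb Q$, decide whether some strategy ensures $v$ with confidence $p$. If so, produce one.

**Definition 2 (Optimization problem).** The *optimal threshold* $W$ is the supremum of the thresholds that can be ensured with confidence $p$. A strategy is *optimal* if it ensures $W$ with confidence $p$. Given $G$ and $p$, produce an optimal strategy.

Let $F_s(v)=\sup_\sigma\inf_\tau\Pr_s^{\sigma,\tau}[\mathit{wt}\ge v]$. This function is non-increasing. It equals $1$ for $v\le-2\mu$ and $0$ for $v>2\mu$. Splitting off the first move gives the optimality equation (cf. [17, 18])

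$$F_s(v)=\operatorname*{op}_{(s,s')\in E}\ F_{s'}\big(d\,(v-\gamma(s,s'))\big),\tag{1}$$

where op is the maximum on $V_0$, the minimum on $V_1$, and the expectation on $V_R$.

Along a play $s_0s_1\dots$, define the *residual thresholds* by $v_0=v$ and $v_{n+1}=d\,(v_n-\gamma(s_n,s_{n+1}))$. Since $d$ is an integer, $v_n\in d^nv+\mathbb Z$. Also, $v_n$ equals $d^n(v-\mathit{wt})$ plus the cost of the play from position $n$. Therefore

$$\mathit{wt}\ge v\ \Rightarrow\ v_n\le2\mu\text{ for all }n,\qquad \mathit{wt}<v\ \Rightarrow\ v_n\to\infty.\tag{2}$$

A strategy is *greedy for $v$* if it always picks a successor attaining the maximum in (1) at the current residual threshold.

**Lemma 1.** *Each $F_s$ is left-continuous. A strategy $\sigma$ that is greedy for $v$ satisfies $\Pr_s^{\sigma,\tau}[\mathit{wt}\ge v]\ge F_s(v)$ for all $\tau$.*

*Proof.* The left limits $F^-_s\ge F_s$ also satisfy (1). Let $\sigma$ be greedy with respect to $F^-$. For every $\tau$, the sequence $F^-_{s_n}(v_n)$ is a submartingale with values in $[0,1]$. By (2), it is eventually $0$ on every play with $\mathit{wt}<v$. Hence

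$$F_s^-(v)\le\limsup_n\mathbb E\big[F^-_{s_n}(v_n)\big]\le\Pr\nolimits_s^{\sigma,\tau}[\mathit{wt}\ge v].$$

Thus $F^-=F$, and both claims follow. ∎

So the thresholds that can be ensured are those with $F_{s_{\mathsf{init}}}(v)\ge p$, and they form the interval $(-\infty,W]$. Every strategy that is greedy for $W$ is optimal.

The next lemma is related to the analysis of atoms of Markov chains in [4].

**Lemma 2.** *Each $F_s$ is continuous at every irrational point.*

*Proof.* Let $J_s(v)=F_s(v)-\lim_{x\downarrow v}F_s(x)$. The right limits satisfy (1), so $J_s(v)\le J_{s'}(d(v-\gamma(s,s')))$ for some successor $s'$.

Suppose that $J_s(v)=\delta>0$. Then some play has $J_{s_n}(v_n)\ge\delta$ for all $n$. At most $|V|/\delta$ pairs of a state and a threshold have a jump this large. Hence $v_n=v_m$ for some $n<m$. This gives $(d^m-d^n)v\in\mathbb Z$, so $v$ is rational. ∎

### 3.2 Reduction to stochastic safety games

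For $v\in\mathbb Q$, let $\mathsf{len}(v)$ be the number of distinct fractional parts of $v,dv,d^2v,\dots$. This is the length of the preperiod plus the period of $v$ in base $d$.

**Theorem 1.** *For rational $v$, the number $F_s(v)$ is rational and can be computed, together with a strategy attaining it that has $O(\mu\cdot\mathsf{len}(v))$ memory states. If $V_1=\emptyset$, this takes time polynomial in the input size, $\mu$ and $\mathsf{len}(v)$.*

*Proof.* We use the comparator of [2, 3]. Its states are the possible residual thresholds in $[-2\mu,2\mu]$, a rejecting sink for larger values, and an accepting sink for smaller ones. By (2), a play avoids the rejecting sink iff $\mathit{wt}\ge v$.

The product with $G$ is a finite turn-based stochastic safety game. Such games have computable rational values and memoryless optimal strategies, and they are solved by linear programming when there is no adversary [6]. ∎

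**Corollary 1.** *Satisficing is solvable with finite-memory strategies. The integer $\lfloor d^nW\rfloor$ can be computed from $G$, $p$ and $n$.*

*Proof.* For rational $v$, we have $v\le W$ iff $F_{s_{\mathsf{init}}}(v)\ge p$, which Theorem 1 decides. ∎

## 4 Optimization via Finite Advice

This section proves that computable optimal strategies exist. A greedy strategy must compare values of $F$ at infinitely many residual thresholds. We first prove a general lemma that makes such comparisons exact (§4.1), and then apply it to games (§4.2).

### 4.1 Exact comparisons along backward orbits

In computable linear algebra, it is known that the rank of a matrix can serve as advice [19]. Here a single rank serves for an infinite sequence of maps.

**Lemma 3.** *Let $(y_n)$ be a computable sequence in $\mathbb R^N$. Let $(\mathcal A_n)$ be a computable sequence of finite lists of rational affine maps $\mathbb R^N\to\mathbb R^N$. Suppose that for every $n$, some $A\in\mathcal A_n$ satisfies $y_n=A(y_{n+1})$. Then there is a program that, given $n$ and a rational affine function $\chi:\mathbb R^N\to\mathbb R$, decides whether $\chi(y_n)$ is negative, zero or positive.*

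*Proof.* For $n<t$, a *branch from $t$ to $n$* is a tuple $(A_n,\dots,A_{t-1})$ with $A_i\in\mathcal A_i$. Its *map* is $A_n\circ\dots\circ A_{t-1}$, and its *rank* is the dimension of the image of this map. The branch is *true* if $y_i=A_i(y_{i+1})$ for all $n\le i<t$. True branches exist by assumption. A branch that is not true is eventually refuted by approximating the $y_i$.

Let $r(n,t)$ be the largest rank of a true branch from $t$ to $n$. A segment of a true branch is true, and composition cannot increase rank. So $r(n,t)$ is non-increasing in $t$ and non-decreasing in $n$. The integer $\lim_t r(n,t)$ is thus non-decreasing in $n$ and at most $N$. It equals a constant $r$ for all $n\ge n_0$.

*The advice.* Among $1$ and the coordinates of $y_{n_0}$, choose a basis $\eta=(1,\eta_2,\dots,\eta_k)^{\mathsf T}$ of their span over $\mathbb Q$. For $n\le n_0$, the point $y_n$ is a rational affine image of $y_{n_0}$. So $y_n=Y_n\eta$ for a rational matrix $Y_n$. The program contains $r$, $n_0$, the choice of basis, and $Y_0,\dots,Y_{n_0}$. We show that $Y_n$ exists and can be computed for each $n>n_0$.

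*A finite list of candidates.* Refute branches from $t$ to $n$, for all $t>n$ in parallel. Stop when, for some $t$, all unrefuted branches have rank at most $r$. This happens because $r(n,t)=r$ for large $t$. For the $t$ found, every true branch from $t$ to $n$ has rank at most $r$.

Since $r(n_0,t)\ge r$, some true branch from $t$ to $n_0$ has rank at least $r$. Write its map as $B\circ A$, where $A$ leads from $t$ to $n$, and $B$ from $n$ to $n_0$. Then

$$r\le\operatorname{rank}(B\circ A)\le\operatorname{rank}A\le r.$$

So $B$ is injective on the image of $A$. Hence there is a rational affine map $C$ with $C\circ B\circ A=A$. Any such $C$ satisfies

$$y_n=A(y_t)=C(B(A(y_t)))=C(y_{n_0}).$$

The program does not know the pair $(A,B)$, so it tries all pairs of branches with $\operatorname{rank}(B\circ A)=\operatorname{rank}A$. For each, it computes a map $C$ and writes $C(y_{n_0})=Y\eta$ with $Y$ rational. This yields a finite set of matrices, one of which satisfies $Y\eta=y_n$.

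*Choosing the candidate.* The entries of $\eta$ are linearly independent over $\mathbb Q$, so distinct matrices give distinct points. Approximation therefore eliminates all candidates but one, which is $Y_n$.

Finally, $\chi(y_n)$ is now an explicit rational combination of the entries of $\eta$. It is zero iff all coefficients vanish. Otherwise, approximation gives its sign. ∎

### 4.2 Computable optimal strategies

**Theorem 2.** *For every game, integer discount factor $d\geq2$ and rational confidence $p\in(0,1)$, there is a computable optimal strategy.*

*Proof.* If $W$ is rational, apply Theorem 1. Otherwise, let $\theta_n\in(0,1)$ be the fractional part of $d^nW$, and put

$$y_n=\big(F_s(\theta_n+j)\big)_{s\in V,\ -2\mu\le j<2\mu}.$$

For integers $j$ above this range, $F_s(\theta_n+j)=0$. For those below it, $F_s(\theta_n+j)=1$.

The sequence $(y_n)$ is computable. Indeed, Corollary 1 gives arbitrarily close rationals $a<\theta_n+j<a'$, and Theorem 1 computes the bounds in $F_s(a')\le F_s(\theta_n+j)\le F_s(a)$. By Lemma 2, these bounds converge to each other.

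The digit $c_n=\lfloor d\theta_n\rfloor$ is computable, and

$$d\,(\theta_n+j-\gamma(s,s'))=\theta_{n+1}+\big(c_n+dj-d\gamma(s,s')\big).$$

So (1) expresses each coordinate of $y_n$ as a maximum, minimum or rational average of coordinates of $y_{n+1}$ and the constants $0$ and $1$. Choosing one argument in each maximum and minimum gives a rational affine map. Let $\mathcal A_n$ list the maps for all choices. Then Lemma 3 applies.

After $n$ moves, the residual threshold of $W$ is $\theta_n+j$, where the integer $j$ is computable from the history. A greedy move compares coordinates of $y_{n+1}$ and constants, which Lemma 3 does exactly. So some greedy strategy for $W$ is computable, and it is optimal by Lemma 1. ∎

The proof does not say how to find the advice. A sufficiently strong oracle can find a program by search.

**Corollary 2.** *A program for an optimal strategy can be computed from $G$ and $p$ with an oracle that decides whether a program halts on all inputs.*

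*Proof.* The oracle decides whether a given program computes a strategy $\sigma$. Consider the residual thresholds of $W$. The events $\{v_n>2\mu\}$ increase with $n$, and by (2) their union is $\{\mathit{wt}<W\}$.

So $\sigma$ fails to be optimal iff $\Pr[v_n>2\mu]>1-p$ for some $n$ and some behavior of $P_1$ in the first $n$ moves. This condition is semi-decidable by Corollary 1, so the oracle decides it too. Now test all programs in turn. The search ends by Theorem 2. ∎

## 5 Hardness via Prediction Games

This section shows that Theorem 2 and Corollary 2 are tight. We define a function whose roots encode computations (§5.1), and realize it as the distribution function of a Markov chain (§5.2). We then let $P_0$ bet on the computation (§5.3), and diagonalize (§5.4).

### 5.1 Computations as roots

A *queue machine* has a finite set $Q$ of states, with initial state $q_0$. In each step it removes the first letter of its queue. Depending on this letter and its state, it changes state and appends a word. Its *trace* is the input followed by all appended words.

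Queue machines simulate Turing machines, by keeping the configuration in the queue and updating it once per rotation (cf. [9]). We may therefore fix a machine $M$ over the letters $\{1,\dots,b-1\}$, with $b\ge4$, and a computable family of non-empty inputs $z_e$ with the following properties.

- On input $z_e$, the queue never becomes empty.
- Two letters, $\mathsf c_0=1$ and $\mathsf c_1=2$, are reserved as *verdicts*. The verdicts in the trace on $z_e$ are $\mathsf c_{\varphi_e(0)},\mathsf c_{\varphi_e(1)},\dots$, up to the first undefined value.

For this, $M$ computes the values of $\varphi_e$ in order. It appends each value as a verdict, and discards verdicts when it reads them.

Let $\Sigma=\{0,\dots,b-1\}$. Call $0$ the *blank*, and write $\top=b-1$. Choose $L\ge2$ larger than the length of every appended word.

For $w\in\Sigma^\omega$ and $q\in Q$, define $T_q(w)$ by running the finite control of $M$ on $w$ from $q$. On a blank, it keeps its state and outputs $0^L$. On any other letter, it changes state as $M$ does and outputs the appended word, padded with blanks to length $L$. Put

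$$T(w)=0^L\,T_{q_0}(w),\qquad \lambda=\frac1{3b},\qquad x(w)=\sum_{i\ge0}w_i\lambda^{i+1},\qquad f(w)=x(w)-x(T(w)).$$

Note that $f(0^\omega)=0$.

**Lemma 4.** *For each $e$ there is a word $w^e\in\Sigma^\omega$, computable uniformly in $e$, such that:*

1. *$f(w^e)$ is a positive rational computable from $e$;*
2. *$w^e$ has infinitely many blanks, and deleting them leaves the trace of $M$ on $z_e$.*

*Proof.* Let $\ell=|z_e|$. Let $w=w^e$ begin with $0^\ell z_e$, and set $w_i=T(w)_i$ for $i\ge2\ell$. This recursion is valid because $T(w)_i$ depends only on the first $\lfloor i/L\rfloor$ letters of $w$.

The word $T(w)$ begins with $L(\ell+1)>2\ell$ blanks, and it agrees with $w$ from position $2\ell$ on. Hence $f(w)=x(0^\ell z_e0^\omega)$, which proves Item 1.

Every output block ends in a blank. The non-blank letters of $w$ form $z_e$, followed by the words that the control appends while reading these same letters. Since the queue never empties, induction on the number of steps shows that they form the trace. ∎

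### 5.2 From the function to a Markov chain

Order $\Sigma^\omega$ lexicographically. A *gap* is a pair $(u,a)$ with $u\in\Sigma^*$ and $0\le a<\top$. We place it between the adjacent words $ua\top^\omega$ and $u(a{+}1)0^\omega$. Thus every gap lies either *below* or *above* each infinite word. The *mass* of a gap is the jump of $f$ across it:

$$m(u,a)=f\big(u(a{+}1)0^\omega\big)-f\big(ua\top^\omega\big).$$

The next lemma treats $x(T(w))$ as a small perturbation of $x(w)$, in the spirit of Turakainen's construction of stochastic automata [15]. Its normalization step is standard weight pushing [10].

**Lemma 5.** *All masses are positive, and their sum $Z$ is rational. There is a finite Markov chain with rational probabilities that emits a word $u$ and then stops with label $a$, with probability $m(u,a)/Z$. From each of its states, every letter and every stop label has positive probability.*

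*Proof.* Let $\varepsilon=\lambda^L$ and $\xi=x(\top^\omega)=\frac{b-1}{3b-1}<\frac13$. Let $|u|=n$, and let $q$ be the control state after reading $u$. On words starting with $u$, the first $L(n+1)$ letters of the output of $T$ are fixed. Therefore

$$m(u,a)=(1-\xi)\lambda^{n+1}-D(q,a)\,\varepsilon^{n+1},\tag{3}$$

where $D(q,a)=x(T_q((a{+}1)0^\omega))-x(T_q(a\top^\omega))$. Both outputs here are ultimately periodic, so $D(q,a)$ is rational. Since $|D(q,a)|\le\xi<1-\xi$ and $\varepsilon<\lambda$, the mass is positive.

Define a weighted automaton on $Q\cup\{*\}$ with initial state $q_0$.

- From $q\in Q$, each letter leads to the next control state with weight $\varepsilon$, and to $*$ with weight $\lambda-\varepsilon$. Stopping with label $a$ has weight $(1-\xi)\lambda-D(q,a)\varepsilon$.
- From $*$, each letter leads to $*$ with weight $\lambda$. Stopping with label $a$ has weight $(1-\xi)\lambda$.

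All these weights are positive rationals. After $u$, the weight at $q$ is $\varepsilon^n$ and the weight at $*$ is $\lambda^n-\varepsilon^n$. By (3), the total weight of reading $u$ and stopping with $a$ is $m(u,a)$.

Let $Z(s)$ be the total weight of the stopping runs from $s$. The transitions leaving any state have total weight $b\lambda=1/3$. So the numbers $Z(s)$ are finite and form the unique solution of a rational linear system. Also $Z(q_0)=Z$.

Multiply the weight of each transition $s\to s'$ by $Z(s')/Z(s)$, and divide each stop weight at $s$ by $Z(s)$. The weights at each state now sum to $1$. The weight of each stopping run from $q_0$ has been divided by $Z$, as required. ∎

In particular, the chain stops almost surely, and so it selects a random gap.

**Lemma 6.** *For every $w\in\Sigma^\omega$, the gaps below $w$ have total mass $f(w)$.*

*Proof.* Fix $n$, and list the words of length $n$ in order, from $0^n$ to the prefix of $w$. Consecutive words are separated by exactly one gap $(u,a)$ with $|u|<n$. These are all the gaps below $w$ with $|u|<n$.

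By telescoping, their total mass differs from $f(w)-f(0^\omega)$ by at most $b^n$ terms of the form $f(w')-f(w'')$, where $w'$ and $w''$ share their first $n$ letters. Each term has absolute value at most $\xi\lambda^n+\xi\varepsilon^{n+1}\le\lambda^n$. The error is thus at most $3^{-n}$. Let $n\to\infty$. ∎

### 5.3 Adding bets

We turn the chain into a game $G^\star$ with $V_1=\emptyset$. Player $P_0$ holds a bet on the next verdict. She places it at the start, and again after each verdict.

Fix $k$ with $2^k\ge2b$. Let $\langle j\rangle$ be the $k$-bit binary representation of $j$, with the most significant bit first. The game has a random state $(s,\beta)$ for each state $s$ of the chain and each bet $\beta\in\{0,1\}$. From $(s,\beta)$, a transition or a stop is drawn as in the chain. It is carried out along a fresh path of $k$ edges.

1. **Start.** The initial state belongs to $P_0$. It has edges of cost $0$ to $(q_0,0)$ and $(q_0,1)$.
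2. **Ordinary letter.** A transition to $s'$ on a letter $a$ that is not a verdict has costs $\langle2a\rangle$ and leads to $(s',\beta)$.
3. **Verdict.** A transition to $s'$ on a verdict $a$ also has costs $\langle2a\rangle$. On the last edge, $P_0$ chooses between $(s',0)$ and $(s',1)$.
4. **Stop.** A stop with label $a$ leads to a sink with a loop of cost $0$. Its costs are $\langle2a+1\rangle$, unless $a=\mathsf c_{1-\beta}$. In that case they are $\langle2a-1\rangle$, and we say that the play is *demoted* from the gap $(u,a)$ to the gap $(u,a-1)$.

All costs lie in $\{0,1\}$, and the bets do not affect the probabilities of the chain. By duplicating paths, one can also make every random choice uniform.

For $w\in\Sigma^\omega$, let

$$\mathit{val}(w)=\mathit{DS}\big(0\,\langle2w_0\rangle\langle2w_1\rangle\cdots,\ d\big).$$

For $d\ge2$, the discounted sum is strictly increasing in the lexicographic order on binary sequences with infinitely many zeros. Hence a play that stops has cost less than $\mathit{val}(w)$ iff its final gap lies below $w$.

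A demotion from $(u,a)$ takes the play from above $w$ to below $w$ iff $ua$ is a prefix of $w$. Call this event a *crossing of $w$*. Lemmas 5 and 6 give, for every strategy $\sigma$,

$$\Pr\nolimits^\sigma[\mathit{wt}<\mathit{val}(w)]=f(w)/Z+\Pr\nolimits^\sigma[\text{crossing of }w].\tag{4}$$

Put $p_e=1-f(w^e)/Z$. This rational is computable from $e$. It lies in $(0,1)$, because there are gaps on both sides of $w^e$.

Let $h(e,0)$ be the history consisting of the initial state. For $j\ge1$, let $h(e,j)$ be the history in which the chain stays in $Q$ and emits $w^e$ through its $j$-th verdict, all earlier bets were correct, and $P_0$ is about to bet again. The function $h$ is partial computable. It is defined at $(e,j)$ whenever $\varphi_e(0),\dots,\varphi_e(j-1)$ are defined.

**Lemma 7.** *In $G^\star$ with confidence $p_e$, the optimal threshold is $\mathit{val}(w^e)$. If $\varphi_e(0),\dots,\varphi_e(j)$ are defined, then every optimal strategy reaches $h(e,j)$ with positive probability and bets $\varphi_e(j)$ there.*

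*Proof.* Write $w=w^e$. Consider a strategy that bets on the next verdict of $w$, if there is one, whenever the emitted letters form a prefix of $w$. It never crosses $w$. By (4), it ensures $\mathit{val}(w)$ with confidence $p_e$.

Now let $v>\mathit{val}(w)$. The gaps $(w_0\dots w_{n-1},0)$ with $w_n=0$ lie above $w$, and their costs converge to $\mathit{val}(w)$. One of them has cost below $v$, and its mass is positive. Demotions only lower costs, so every strategy has $\Pr[\mathit{wt}<v]>f(w)/Z=1-p_e$.

Thus $W=\mathit{val}(w)$. By (4), a strategy is optimal iff it crosses $w$ with probability zero.

The second claim follows by induction on $j$. An optimal strategy bets correctly at $h(e,0),\dots,h(e,j-1)$, so it reaches $h(e,j)$ with positive probability. From there, with positive probability, the chain emits the letters of $w$ that precede the next verdict and then stops with label $\mathsf c_{\varphi_e(j)}$. No new bet is placed in between. This is a crossing unless the bet at $h(e,j)$ was $\varphi_e(j)$. ∎

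### 5.4 The cost of optimal play

**Theorem 3.** *For every integer $d\ge2$, the game $G^\star$ has the following properties, where $p$ ranges over the rationals in $(0,1)$.*

1. *No algorithm, given $p$, outputs the first move of some optimal strategy.*
2. *No algorithm with a halting oracle, given $p$, outputs an oracle-free program for an optimal strategy.*
3. *For every computable $K:\mathbb N\to\mathbb N$, there is a $p$ such that every program for an optimal strategy takes more than $K(|h|)$ steps on infinitely many histories $h$ of positive probability.*

*Proof.* Let $\psi(p,j,h)\in\{0,1\}$ be computable and defined for all $p$, all $j\in\mathbb N$ and all histories $h$ ending in $V_0$. By the recursion theorem, there is an $e$ with

$$\varphi_e(j)=\psi\big(p_e,\,j,\,h(e,j)\big)\quad\text{for all }j.$$

By induction on $j$, all $h(e,j)$ and $\varphi_e(j)$ are defined. Lemma 7 then shows that, at confidence $p_e$, every optimal strategy bets $\psi(p_e,j,h(e,j))$ at $h(e,j)$. We choose a different $\psi$ for each item.

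*Item 1.* Suppose an algorithm outputs the first bet $g(p)$. Take $\psi(p,j,h)=1-g(p)$. Then every optimal strategy at $p_e$ starts with the other bet, a contradiction.

*Item 2.* Suppose such an algorithm exists. By the limit lemma, its output is $\lim_ig(p,i)$ for a total computable $g$. To compute $\psi(p,j,h)$, find the least $i\ge j$ such that program $g(p,i)$ halts on $h$ within $i$ steps. Return a bet that differs from its answer.

The search ends, because the limit program computes a strategy. For large $j$, the program $g(p_e,i)$ equals the limit program for all $i\ge j$. So the limit program disagrees with every optimal strategy at $h(e,j)$, a contradiction.

*Item 3.* Let $\pi_0,\pi_1,\dots$ be a computable list in which every program occurs infinitely often. To compute $\psi(p,j,h)$, run $\pi_j$ on $h$ for $K(|h|)$ steps. If it halts, return a bet that differs from its answer. Otherwise, return $0$.

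Let $\pi$ compute an optimal strategy at $p_e$. For each of the infinitely many $j$ with $\pi_j=\pi$, it must exceed the bound on $h(e,j)$. These histories are distinct and have positive probability. ∎

Finite-memory strategies run in polynomial time. So Item 3 with $K(n)=2^n$ also gives a confidence at which no finite-memory strategy is optimal.

The hardness does not depend on unusual confidence levels.

**Corollary 3.** *Fix an integer $d\ge2$ and a rational confidence $\bar p\in(0,1)$. The three statements of Theorem 3 hold when the game varies in place of $p$, over games with costs in $\{0,1\}$ and no adversary.*

*Proof.* Let $\kappa=\min(\bar p,1-\bar p)$. Given $p$, add a random initial state with three edges of cost $0$:

- with probability $\kappa$, go to $G^\star$;
- with probability $\bar p-\kappa p$, go to a loop of cost $1$;
- with probability $1-\bar p-\kappa(1-p)$, go to a loop of cost $0$.

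For $0<v\le d/(d-1)$, a strategy $\sigma$ obtains cost at least $v/d$ with probability

$$\bar p+\kappa\big(\Pr\nolimits^\sigma_{G^\star}[\mathit{wt}\ge v]-p\big).$$

Larger thresholds cannot be met. Costs in $G^\star$ are almost surely positive, so its optimal threshold lies in this range of $v$. Hence the optimal strategies of the new game at $\bar p$ are those of $G^\star$ at $p$. Translating histories between the two games has a computable overhead, which we absorb into $K$. ∎

Finally, the rational bound that ends binary search in [2] has no analogue here. We use a special case of Ridout's theorem [13]: for a real algebraic $\alpha$ and any $\delta>0$, only finitely many pairs $(a,n)\in\mathbb Z\times\mathbb N$ satisfy $0<|\alpha-a/d^n|<d^{-(1+\delta)n}$.

**Corollary 4.** *For every $e$, the optimal threshold of $G^\star$ at confidence $p_e$ is transcendental.*

*Proof.* Let $\ell=|z_e|$ and $\iota(i)=L(i+1)$. The output of $T$ for position $i$ occupies the positions $[\iota(i),\iota(i+1))$. So all non-blank letters of $w^e$ lie in the intervals $[\iota^g(\ell),\iota^g(2\ell))$ with $g\ge0$. In particular, the positions in $[A_g,B_g)$ are blank, where $A_g=\iota^g(2\ell)$ and $B_g=\iota^{g+1}(\ell)$.

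With $c=L/(L-1)$, we have $\iota(i)+c=L(i+c)$. Hence $B_g/A_g\to L(\ell+c)/(2\ell+c)>1$.

Truncating $w^e$ after $A_g$ letters approximates $\mathit{val}(w^e)$ by a fraction with denominator $d^{kA_g}$. The error is at most $d^{-kB_g}$, and it is positive because the trace is infinite. By Ridout's theorem, $\mathit{val}(w^e)$ is not algebraic. ∎

## 6 Concluding remarks

For finite discounted-sum games with chance and an integer discount factor, comparators produce a finite-memory strategy for every rational threshold up to the optimum. At the optimum itself, a computable strategy always exists. In general, however, no algorithm finds it, and no computable function bounds its running time. Giving up an arbitrarily small amount of the threshold, at the same confidence, therefore turns an unsolvable synthesis problem into a product of automata.

Two questions remain. The game $G^\star$ contains a universal machine, and we do not know how few states suffice for Theorem 3. Also, with an $\omega$-regular temporal goal an optimal strategy need not exist. We do not know whether a computable one exists whenever an optimal one does.

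## References

1. M. Alipour-Vaezi, H. Zhong, S. Khodadadian. Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227, 2026.
2. S. Bansal, K. Chatterjee, M. Y. Vardi. On satisficing in quantitative games. *TACAS*, 2021.
3. S. Bansal, S. Chaudhuri, M. Y. Vardi. Comparator automata in quantitative verification. *FoSSaCS*, 2018.
4. N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Y. Vardi. The stochastic target discounted-sum problem. arXiv:2609.03670, 2026.
5. T. Brázdil, T. Chen, V. Forejt, P. Novotný, A. Simaitis. Solvency Markov decision processes with interest. *FSTTCS*, 2013.
6. A. Condon. The complexity of stochastic games. *Information and Computation* 96, 1992.
7. H. Gilbert, P. Weng, Y. Xu. Optimizing quantiles in preference-based Markov decision processes. *AAAI*, 2017.
8. C. Haase, S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
9. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
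10. M. Mohri. Weighted automata algorithms. In *Handbook of Weighted Automata*. Springer, 2009.
11. J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. *TheoretiCS*, 2024.
12. M. Randour, J.-F. Raskin, O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *CAV*, 2015.
13. D. Ridout. Rational approximations to algebraic numbers. *Mathematika* 4, 1957.
14. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
15. P. Turakainen. Generalized automata and stochastic languages. *Proc. AMS* 21, 1969.
16. M. Ummels, C. Baier. Computing quantiles in Markov reward models. *FoSSaCS*, 2013.
17. D. J. White. Minimizing a threshold probability in discounted Markov decision processes. *J. Math. Anal. Appl.* 173, 1993.
18. C. Wu, Y. Lin. Minimizing risk models in Markov decision processes with policies depending on target values. *J. Math. Anal. Appl.* 231, 1999.
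19. M. Ziegler, V. Brattka. Computability in linear algebra. *Theoretical Computer Science* 326, 2004.
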